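# A Short Proof of the $\sqrt{nK}$ Regret Bound for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Audibert and Bubeck (2009) that the Implicitly Normalized Forecaster has pseudo-regret of order $\sqrt{nK}$, for $K$ arms, a known horizon $n$ and adversarial rewards in $[0,1]$. It covers their original policy, every exponent $q>1$ and adaptive opponents, and it lowers their constant from 37 to 11. The argument is a telescoping sum and two applications of Bernoulli's inequality. It needs no derivative, Bregman divergence or convex duality. A variant recovers the mirror descent bound for the loss-based form of the policy, with the same constant.

## 1 Introduction

A bandit player repeatedly picks one of several arms and is told only what that arm paid. When an opponent sets the payments, the player randomizes and tries to earn nearly as much as the best single arm.

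Formally, there are $K\ge2$ arms and $n$ rounds. In round $t$, the player computes a distribution $p_t$ on the arms from past observations. The opponent picks $g_t\in[0,1]^K$, using the past and possibly private randomness. Conditionally on the past and on $g_t$, an arm $I_t$ is drawn from $p_t$, and the player collects and observes $g_{I_t,t}$. The regret (often called pseudo-regret) is
$$R_n=\max_{1\le j\le K}\ \mathbb E\sum_{t=1}^n\big(g_{j,t}-g_{I_t,t}\big),$$
and $\sup R_n$ denotes its supremum over all such opponents.

Auer et al. (2002) obtained regret of order $\sqrt{nK\log K}$, together with a lower bound of order $\sqrt{nK}$ for $n\ge K$. Audibert and Bubeck (2009) matched the lower bound with the Implicitly Normalized Forecaster (INF) of Fig. 1, run with
$$\psi(u)=\frac1K\Big(\frac{L}{-u}\Big)^q+\beta,\qquad u<0. \tag{1}$$
Their main result, Theorem 4 of their paper, reads as follows.

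**Theorem 1 (Audibert and Bubeck, 2009)** *Let $q>1$ and*
$$L=9\sqrt{qnK},\qquad \beta=\frac{q^{q/(2q-2)}}{\sqrt{nK}}. \tag{2}$$
*Then INF has $\displaystyle\sup R_n\le\frac{37}{1-1/q}\sqrt{qnK}$.*

The policy is defined when $\beta<1/K$. If (2) gives $\beta\ge1/K$, the player may act arbitrarily, since this bound and our improvement of it then both exceed $n$.

> **INF with the function (1).** Parameters: $q>1$, $L>0$, $0\le\beta<1/K$.
>
> Start from $\tilde G_{i,0}=0$. For $t\ge0$, let $C_t>\max_i\tilde G_{i,t}$ solve $\sum_i\psi(\tilde G_{i,t}-C_t)=1$.
>
> In round $t=1,\dots,n$:
>
> 1. Sample $I_t$ with probabilities $p_{i,t}=\psi(\tilde G_{i,t-1}-C_{t-1})$.
> 2. Form the gain estimates $\tilde g_{i,t}=\dfrac{g_{i,t}}{p_{i,t}}\mathbb 1_{I_t=i}$.
> 3. Set $\tilde G_{i,t}=\tilde G_{i,t-1}+\tilde g_{i,t}$.

*Figure 1: The policy of Audibert and Bubeck (2009).*

The original proof differentiates the normalization constant and makes a second-order expansion. It then controls the remainder by two ratio estimates and a stopping time. The journal version (Audibert and Bubeck, 2010) extends the analysis to other feedback models.

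Much shorter proofs are known for a modified policy, which estimates losses instead of gains and takes $\beta=0$. Audibert, Bubeck and Lugosi (2011, 2014) treat it as mirror descent. Abernethy, Lee and Tewari (2015) bound the Hessian of the conjugate of the Tsallis entropy. Lee and Orabona (2025), simplifying Zimmert and Seldin (2021), replace conjugates by a local-norm lemma for Follow the Regularized Leader. These last two works also give anytime and stochastic guarantees.

These are the simplest proofs that we know. Each establishes a general regret inequality by convex analysis and then bounds a second-order term, using the sign of the loss estimates. Gain estimates have the opposite sign and push the argument of $\psi$ towards its pole. Reaching Theorem 1 by these routes therefore takes a further estimate.

**Outline and contributions.** Section 2 establishes Theorem 1 for the unmodified policy, with 11 in place of 37. The general regret inequality and the second-order analysis are both replaced by Bernoulli's inequality,
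$$y^q\ge1+q(y-1)\qquad\text{for } y>0,\ q\ge1. \tag{3}$$
Section 3 treats the loss-based policy, which allows a direct comparison with the later proofs. The complete arguments are in the appendices and invoke no result from the works above. The stochastic policy MOSS of Audibert and Bubeck (2009) is not considered here.

## 2 The case of gain estimates: $\sqrt{nK}$ regret

We first check that Fig. 1 defines a policy.

**Lemma 2** *Let $q>1$, $L>0$ and $0\le\beta<1/K$. For every $G\in\mathbb R^K$, exactly one $C>\max_iG_i$ satisfies $\sum_i\psi(G_i-C)=1$.*

**Proof:** The argument is in Appendix A. ∎

The next theorem contains Theorem 1.

**Theorem 3** *Let $q>1$, $L>0$ and $2q/L\le\beta<1/K$. Against adaptive opponents with rewards in $[0,1]$, the policy of Fig. 1 has*
$$\sup R_n\le\frac{qL}{q-1}+\frac{2qnK}{L}+nK\beta. \tag{4}$$
*In particular, for every $q>1$, the parameters (2) give*
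$$\sup R_n\le\frac{11}{1-1/q}\sqrt{qnK}. \tag{5}$$

**Proof:** Call $p_{i,t}-\beta$ the weight of arm $i$, and apply (3) to the ratio of two successive weights. Summed over the arms, this shows that an explicit potential grows by at most the reward collected times the growth factor of the drawn arm's weight. Read for the drawn arm alone, the same inequality bounds that factor by $1+2\rho$, where $\rho$ has mean at most $qK/L$. Adding up the rounds gives (4). Appendix B has the full proof. ∎

With $q=3$, (5) is at most $29\sqrt{nK}$, where Audibert and Bubeck (2009) state $100\sqrt{nK}$. For $n>4K$, the choice $q=2$, $L=2\sqrt{nK}$, $\beta=4/L$ turns (4) into $8\sqrt{nK}$, the value in Theorem 11 of Audibert and Bubeck (2010).

**Remark 1** The delicate part of the original proof is to show that the probabilities of the arms that were not drawn do not fall too quickly. We never estimate them. These arms enter only through the common shift $C_t-C_{t-1}$, which cancels because the total weight is constant.

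**Remark 2** Several ingredients come from earlier work.

- For $\beta=0$, our potential equals, up to an additive constant, the Tsallis-smoothed maximum used by Abernethy et al. (2015) and Zimmert and Seldin (2021). We write it through the scalar $C_t$, as one writes an optimized certainty equivalent (Ben-Tal and Teboulle, 2007).
- The first step of Appendix B is a "be the leader" inequality in the sense of Kalai and Vempala (2005).
- The monotonicity of $C_t$, the use of $\beta$ to keep $-u\psi(u)$ large, and the estimate $q^{q/(2q-2)}\le\sqrt{eq}$ appear in Audibert and Bubeck (2009).

Our contribution is the observation that a single scalar inequality, (9) below, yields both the potential bound and the stability bound. No optimization problem has to be introduced.

## 3 The case of loss estimates

Let $\ell_{i,t}=1-g_{i,t}$. The loss-based policy is Fig. 1 with $\beta=0$ and with step 2 replaced by $\tilde g_{i,t}=-\ell_{i,t}\mathbb 1_{I_t=i}/p_{i,t}$. The following bound is due to Audibert et al. (2011); only the proof differs.

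**Theorem 4** *For $q>1$ and $L>0$, the loss-based policy has*
$$\sup R_n\le\frac{qL}{q-1}+\frac{qnK}{2L}. \tag{6}$$
*For $L=\sqrt{(q-1)nK/2}$ this equals $q\sqrt{2nK/(q-1)}$, which is $2\sqrt{2nK}$ when $q=2$.*

**Proof:** We keep the same potential, and integrate (3) once to obtain the factor $1/2$. Appendix C has the details. ∎

Table 1 lists what each proof relies on.

| Proof | Estimates | Tools | Bound |
|---|---|---|---|
| Audibert and Bubeck (2009) | gains | implicit differentiation, Abel transform, Taylor, ratio estimates, stopping time, Hölder | $\frac{37}{1-1/q}\sqrt{qnK}$ |
| **Theorem 3** | gains | Bernoulli | $\frac{11}{1-1/q}\sqrt{qnK}$ |
| Audibert et al. (2011, 2014) | losses | Legendre duality, Bregman projection, Taylor, Hölder | $q\sqrt{2nK/(q-1)}$ |
| Abernethy et al. (2015) | losses | Bregman divergence, Hessian of a conjugate, Hölder | $q\sqrt{2nK/(q-1)}$ |
| Lee and Orabona (2025), $q=2$, anytime | losses | optimality conditions, Bregman divergence, Taylor, local norms | $32\sqrt{n(K-1)}$ |
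| **Theorem 4** | losses | Bernoulli, one integral | $q\sqrt{2nK/(q-1)}$ |

*Table 1: Proofs of the $\sqrt{nK}$ rate and their ingredients.*

## A Proof of Lemma 2

On $(\max_iG_i,+\infty)$, the map $c\mapsto\sum_i\psi(G_i-c)$ is continuous and strictly decreasing, from $+\infty$ to $K\beta<1$. It therefore takes the value 1 exactly once. ∎

## B Proof of Theorem 3

Let $s=1-K\beta$. Define the gaps, the weights and the potential by
$$x_{i,t}=C_t-\tilde G_{i,t}>0,\qquad w_{i,t}=\frac1K\Big(\frac L{x_{i,t}}\Big)^q,\qquad V_t=sC_t+\frac1{q-1}\sum_{i=1}^Kw_{i,t}\,x_{i,t}.$$
Then $p_{i,t+1}=w_{i,t}+\beta$ and $\sum_iw_{i,t}=s$. At time 0 all gaps equal $C_0=Ls^{-1/q}$, and at time $n$ we have $C_n>\tilde G_{j,n}$ for every arm $j$. Hence
$$V_0=\frac{qL}{q-1}\,s^{1-1/q}\le\frac{qL}{q-1},\qquad V_n\ge s\,\tilde G_{j,n}. \tag{7}$$

Fix a round $t$. Write $x_i,w_i,C,V$ for the values at time $t-1$, and use primes for time $t$. Put $p_i=p_{i,t}=w_i+\beta$, $I=I_t$ and $g=g_{I,t}$. The update rule reads
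$$x_i-x_i'=\tilde g_{i,t}-(C'-C), \tag{8}$$
and (3) gives
$$\frac{w_i}{w_i'}=\Big(\frac{x_i'}{x_i}\Big)^q\ \ge\ 1-q\,\frac{x_i-x_i'}{x_i}. \tag{9}$$

**First step: Summing (9) over the arms.** Multiplying (9) by $w_i'x_i$ and rearranging, we get
$$\frac{w_i'x_i'-w_ix_i}{q-1}\le w_i'(x_i-x_i'). \tag{10}$$
By (8), the right-hand sides add up to $w_I'\,g/p_I-s(C'-C)$. Since $p_I\ge w_I$, it follows that
$$V'-V\le g\,\frac{w_I'}{w_I}. \tag{11}$$

**Second step: Reading (9) for the drawn arm.** We have $C'\ge C$: otherwise, by (8), every gap would shrink and the total weight would increase. So $x_I-x_I'\le1/p_I$, and (9) gives
$$\frac{w_I}{w_I'}\ge1-\rho,\qquad\text{where }\rho=\frac q{p_Ix_I}.$$
By (3) again, $Kp_I\ge(L/x_I)^q\ge1-q+qL/x_I$. As $\mathbb E[1/p_I]=K$, this gives
$$\rho\le\frac1L\Big(K+\frac{q-1}{p_I}\Big)\qquad\text{and}\qquad\mathbb E\rho\le\frac{qK}L. \tag{12}$$
Both $K$ and $1/p_I$ are at most $1/\beta$, so $\rho\le q/(\beta L)\le1/2$. Therefore $w_I'/w_I\le1/(1-\rho)\le1+2\rho$, and (11) becomes
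$$V'-V\le g+2\rho. \tag{13}$$

**Third step: Summing over the rounds.** Since $\mathbb E\tilde g_{j,t}=\mathbb Eg_{j,t}$, inequalities (7), (12) and (13) give, for every arm $j$,
$$s\,\mathbb E\sum_{t=1}^ng_{j,t}\ \le\ \mathbb EV_n\ \le\ \frac{qL}{q-1}+\mathbb E\sum_{t=1}^ng_{I_t,t}+\frac{2qnK}L.$$
Adding $(1-s)\,\mathbb E\sum_tg_{j,t}\le nK\beta$ proves (4).

**Application to the parameters (2).** From $1\le q\le e^{q-1}$ we get
$$\sqrt q\ \le\ q^{q/(2q-2)}=\sqrt q\;q^{1/(2q-2)}\ \le\ \sqrt{eq}.$$
Thus $\beta L\ge9q$ and $nK\beta\le\sqrt{eqnK}$. If $\beta\ge1/K$, then any policy has $R_n\le n\le\sqrt{eqnK}$, and (5) holds. Otherwise (4) applies, and since $2/9+\sqrt e<2$,
$$R_n\le\Big(\frac9{1-1/q}+\frac29+\sqrt e\Big)\sqrt{qnK}\le\frac{11}{1-1/q}\sqrt{qnK}.\qquad∎$$

## C Proof of Theorem 4

Keep the notation of Appendix B, now with $s=1$ and $w_i=p_i$, and put $\ell=\ell_{I,t}$. Relations (7), (8) and (12) used neither $\beta>0$ nor the sign of the estimates. Inequality (10) holds for any two positive gaps and their weights. By induction on $t$, each $p_{i,t}$ has a deterministic positive lower bound, so all expectations below are finite.

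Let $\bar x_i=x_i-\tilde g_{i,t}>0$ be the gaps before renormalization, with weights $\bar w_i=(L/\bar x_i)^q/K$. By (8), $\bar x_i-x_i'=C-C'$. Applying (10) to $\bar x_i$ and $x_i'$ and summing over $i$ gives
$$V'\le C+\frac1{q-1}\sum_i\bar w_i\bar x_i.$$
The vectors $\bar x$ and $x$ differ only at $I$, where $\bar x_I=x_I+\ell/p_I$. Also, (3) with $y=1/(1+v)$ implies $(1+v)^{-q}\ge1-qv$ for $v\ge0$. Hence
$$V'-V\le\frac{\bar w_I\bar x_I-w_Ix_I}{q-1}=-p_I\int_0^{\ell/p_I}\Big(1+\frac u{x_I}\Big)^{-q}du\ \le\ -\ell+\frac{q\ell^2}{2p_Ix_I}\ \le\ -\ell+\frac\rho2.$$
Summing over the rounds and using (7) and (12), we obtain for every arm $j$
$$-\mathbb E\sum_{t=1}^n\ell_{j,t}\ \le\ \mathbb EV_n\ \le\ \frac{qL}{q-1}-\mathbb E\sum_{t=1}^n\ell_{I_t,t}+\frac{qnK}{2L},$$
which is (6). ∎
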